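\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\cl{\operatorname{cl}}
\def\conv{\operatorname{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of Ryabko's criterion for testing stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued stationary ergodic process is observed, and one has to decide whether its distribution lies in a family $H_0$. The test must keep a prescribed level at every sample size and, outside $H_0$, must almost surely reject from some time on. Ryabko's criterion says that this is possible exactly when the ergodic decomposition of each process in the closure of $H_0$ is carried by $H_0$. We give a proof in which sufficiency reduces to one application of Dini's theorem and a union bound. The test is explicit, and its level holds for all sample sizes simultaneously. A change of test is unavoidable: we show that the test named in the original theorem is inconsistent for a family of two-state Markov chains that meets the criterion. We also show how to repair that test.
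\end{abstract}
\centerline{\em Keywords: Hypothesis testing, ergodic processes, sequential tests, Dini's theorem.}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ are the first symbols of a stationary ergodic process over a finite alphabet, and that we want to know whether the distribution of the process lies in a given family $H_0$. A test is called {\em consistent} if, for each level $\alpha$, it rejects a true $H_0$ with probability at most $\alpha$ whatever the sample size, and almost surely rejects a false $H_0$ for all large $n$. The question is which families admit such a test.

The distance from the unknown distribution to $H_0$ is easy to estimate from frequencies of words. The difficulty is the level. The ergodic theorem gives no rate of convergence, while the bound $\alpha$ has to hold for all members of $H_0$ at once.

\noindent{\bf Prior work.}
For tests that only have to be eventually correct, topological conditions were given by Dembo and Peres \cite{dp} for i.i.d.\ data and by Nobel \cite{nob} for ergodic processes. The criterion for the present problem is due to Ryabko \cite[Theorem~1]{r09}; see also \cite{r12} and \cite[Section~5.4.2]{r19}. His sufficiency argument aims to show that the estimated distance tends to zero in probability, uniformly over $H_0$. It uses a counting lemma that compares a sample with its subwords, transfers deviation bounds from one sample size to another, and reaches a contradiction along a convergent sequence of processes. We know of no earlier proof by another method.

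Our test is a sequential test of power one in the sense of Robbins \cite{rob}. For i.i.d.\ data, Ram and Ramdas \cite{rr} construct such tests for weakly compact hypotheses from a large-deviation bound, and Ramdas \cite{ram} characterizes their existence. We borrow two standard devices. One is to distribute the level over countably many rejection rules, as in \cite[Theorem~4.3]{rr}; summable error bounds at deterministic times are also used in \cite{nob,yao}. The other is the continuity of the upper probability of a compact family along decreasing closed events. This is familiar from Huber and Strassen \cite{hs}, and in our setting it is just Dini's theorem.

\noindent{\bf The results.}
We prove Ryabko's criterion for an arbitrary family of stationary ergodic processes, with his definition of consistency.

\noindent{\bf Theorem.} A family $H_0$ can be tested consistently if and only if, for each process in the closure of $H_0$, almost all of its ergodic components belong to $H_0$.

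The idea is to ask whether the estimated distance {\em stays} large throughout a time interval, instead of whether it is large at one time. This event shrinks as the interval is prolonged. Its probability therefore converges to zero monotonically, and on a compact set monotone convergence is uniform. No counting lemma or deviation inequality is needed. The distance estimate and the necessity argument are Ryabko's; the new part is the test and the sufficiency argument.

The theorem in \cite{r09} has one further clause, which says that a particular test is consistent whenever any test is. {\em That clause is false as stated} (Proposition~\ref{p:counter}), and so is the uniform convergence on which it rests. We prove the clause for our own test. As a supplement, we also prove it for the original test with the hypothesis replaced by its convex hull (Proposition~\ref{p:conv}). The proof of the criterion uses neither proposition.

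\section{Preliminaries}
We keep the notation of \cite{r09}. The alphabet $A$ is finite, and $B_1,B_2,\dots$ are the nonempty words over $A$ in length-lexicographical order. A process is a Borel probability measure $\rho$ on $A^\infty$. We write $X_{1..n}$ for $X_1,\dots,X_n$ and $\rho(B)$ for $\rho(X_{1..|B|}=B)$. If a word $B$ occurs $\#(X,B)$ times in a word $X$, its frequency is $\nu(X,B)=\#(X,B)/(|X|-|B|+1)$, with $\nu(X,B)=0$ when $|B|>|X|$.

Let $\S$ be the set of stationary processes and $\E\subset\S$ the set of ergodic ones. Thus $\xi\in\E$ means that $\nu(X_{1..n},B)\to\xi(B)$ holds $\xi$-a.s.\ for each word $B$.

\begin{definition}[distributional distance]
With $w_i=2^{-i}$, put
$$
d(\xi,\rho)=\sum_{i\ge1}w_i|\xi(B_i)-\rho(B_i)|,\qquad
\hat d(X,\rho)=\sum_{i\ge1}w_i|\nu(X,B_i)-\rho(B_i)|.
$$
For $H\subset\S$, let $d(\xi,H)$ and $\hat d(X,H)$ be the infima over $\rho\in H$.
\end{definition}

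The metric space $(\S,d)$ is compact and $\E$ is a Borel subset of it \cite{gray}. Closures are taken in $\S$. If an event $T$ depends on finitely many coordinates, then $\rho(T)$ is a finite sum of probabilities of words, so it is continuous in $\rho$.

The {\bf ergodic decomposition} \cite{gray} of $\rho\in\S$ is the unique Borel probability measure $W_\rho$ on $\S$ such that $W_\rho(\E)=1$ and $\rho(T)=\int\mu(T)\,dW_\rho(\mu)$ for all Borel $T\subset A^\infty$. For ergodic $\xi$, the measure $W_\xi$ is the unit mass at $\xi$. We do not assume that $H_0$ is measurable: $W_\rho(H_0)=1$ means that $H_0$ contains a Borel set of full measure.

We use {\bf Dini's theorem} in the following form: if continuous real functions on a compact space decrease pointwise to $0$, then they converge to $0$ uniformly.

A {\bf test} is a family of maps $\phi^\alpha$, $\alpha\in(0,1)$, from words to $\{0,1\}$. The value $1$ stands for rejection of $H_0$.

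\begin{definition}[consistency]
A test $\phi^\alpha$ is consistent for $H_0\subset\E$ against $\E\setminus H_0$ if, for each $\alpha\in(0,1)$,
\begin{itemize}
\item[(a)] $\rho(\phi^\alpha(X_{1..n})=1)\le\alpha$ for all $\rho\in H_0$ and $n\in\N$;
\item[(b)] $\xi(\phi^\alpha(X_{1..n})=1\text{ for all large }n)=1$ for all $\xi\in\E\setminus H_0$.
\end{itemize}
\end{definition}
The empty hypothesis is tested by always rejecting, so we take $H_0$ to be nonempty.

\section{Main results}
Write $D_k=\hat d(X_{1..k},H_0)$. For $1\le j\le n$ consider the event
$$
R_{j,n}=\{D_k\ge 1/j\ \text{ for all }k=j,\dots,n\},
$$
which depends only on $X_{1..n}$. For a given $\alpha$, define the deterministic times
$$
N_j=\min\Big\{n\ge j:\ \sup_{\rho\in H_0}\rho(R_{j,n})\le\alpha2^{-j}\Big\},
$$
with $N_j=\infty$ if there is no such $n$. The test rejects as soon as one of the events $R_{j,N_j}$ has been observed:
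$$
\tau^\alpha(X_{1..n})=
\begin{cases}
1&\text{if $R_{j,N_j}$ occurs for some $j$ with $N_j\le n$,}\\
0&\text{otherwise.}
\end{cases}
$$

\begin{theorem}\label{t:main}
For $H_0\subset\E$ the following are equivalent.
\begin{itemize}
\item[(i)] Some test is consistent for $H_0$ against $\E\setminus H_0$.
\item[(ii)] The test $\tau^\alpha$ is consistent for $H_0$ against $\E\setminus H_0$.
\item[(iii)] $W_\rho(H_0)=1$ for all $\rho\in\cl H_0$.
\end{itemize}
\end{theorem}

The proof gives more than (a): under $H_0$, the probability that $\tau^\alpha$ {\em ever} rejects is at most $\alpha$. All proofs are in Section~\ref{s:proofs}.

To compare with the original test, take a nonempty $G\subset\S$. Let $\gamma_n$ be the least $\delta$ such that
$$
\rho\big(\hat d(X_{1..n},G)\le\delta\big)\ge1-\alpha\quad\text{for all }\rho\in G.
$$
It exists because $A^n$ is finite. Let $\psi_G^\alpha$ reject when $\hat d(X_{1..n},G)>\gamma_n$. Statement (ii) of \cite[Theorem~1]{r09} concerns this test with $G=\cl H_0\cap\E$. The next section shows that this choice of $G$ fails. The set $\conv H_0$ of finite mixtures of members of $H_0$ can be used instead.

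\begin{proposition}\label{p:conv}
Conditions (i)--(iii) hold if and only if the test $\psi^\alpha_G$ with $G=\conv H_0$ is consistent for $H_0$ against $\E\setminus H_0$.
\end{proposition}

\section{Examples}
If $H_0\subset\E$ is closed in $\S$, then (iii) is immediate. This covers a single ergodic process and the family of all i.i.d.\ processes.

For a family that is not closed, let $A=\{0,1\}$. Let $\mu_p$ be the Markov chain that starts from a uniformly distributed symbol and changes its symbol with probability $p$ at each step. Let $\kappa_0$ and $\kappa_1$ be the two constant processes. The map $p\mapsto\mu_p$ is continuous on $[0,1/2]$. Its values are ergodic, except for $\mu_0=(\kappa_0+\kappa_1)/2$. Hence the family
$$
M=\{\mu_p:0<p\le1/2\}\cup\{\kappa_0,\kappa_1\}
$$
has closure $M\cup\{\mu_0\}$ and satisfies (iii). By Theorem~\ref{t:main} it has a consistent test, and it ceases to have one if $\kappa_0$ or $\kappa_1$ is removed.

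\begin{proposition}\label{p:counter}
Let $H_0=M$, $G=\cl H_0\cap\E=M$ and $\alpha\le0.05$. There is an i.i.d.\ process $\xi\notin H_0$ under which, almost surely, $\psi_G^\alpha$ accepts $H_0$ for all large~$n$.
\end{proposition}

The reason is that a sample of size $n$ from $\mu_{1/n}$ has a fair chance of consisting of two long runs of unequal length. (Slowly switching chains are a familiar source of counterexamples; see, e.g., \cite{yao2}.) Such words also locate the error in \cite{r09}. In the proof of Lemma~2 there, the passage from (6) to (7) moves an infimum over the hypothesis inside an average over subwords. But different subwords may be close to different members of the hypothesis. The word $0^{m}1^{3m}$ is at distance at least $1/8$ from $M$, although for $1\ll k\ll m$ nearly all of its subwords of length $k$ are close to $\kappa_0$ or to $\kappa_1$.

\section{Uniform testing}
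The same lemma is used in \cite[Theorem~2]{r09} to obtain {\bf uniformly consistent} tests. These are maps from words to $\{0,1\}$ whose error probability tends to $0$ uniformly over $H_0\cup H_1$. Since $\tau^\alpha$ never withdraws a rejection, their existence follows from a second application of Dini's theorem.

\begin{corollary}\label{c:uni}
If $H_0,H_1\subset\E$ are disjoint and each of them satisfies (iii), then there is a uniformly consistent test for $H_0$ against $H_1$.
\end{corollary}

\section{Proofs}\label{s:proofs}
\begin{proof}[Proof of Theorem~\ref{t:main}]
For $\xi\in\E$ and nonempty $H\subset\S$ we have
\begin{equation}\label{e:lim}
|\hat d(X_{1..k},H)-d(\xi,H)|\le\hat d(X_{1..k},\xi)\to0\qquad\xi\text{-a.s.}
\end{equation}
The bound is the triangle inequality. The convergence holds because the $i$th term of $\hat d(X_{1..k},\xi)$ tends to $0$ a.s.\ and is at most $w_i$.

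\smallskip\noindent{\em (iii) $\Rightarrow$ (ii).}
For $\rho\in H_0$, the definition of $N_j$ gives
$$
\rho\big(\tau^\alpha(X_{1..n})=1\text{ for some }n\big)\le\sum_{j:N_j<\infty}\rho(R_{j,N_j})\le\sum_{j\ge1}\alpha2^{-j}=\alpha,
$$
which proves (a).

Next, every $N_j$ is finite. By \eqref{e:lim}, $\mu(D_k\to0)=1$ for each $\mu\in H_0$. Integrating with respect to $W_\rho$ and using (iii), we get
\begin{equation}\label{e:null}
\rho(D_k\to0)=1\qquad\text{for all }\rho\in\cl H_0.
\end{equation}
Fix $j$. As $n$ grows, the events $R_{j,n}$ decrease to an event on which $D_k\not\to0$. So the continuous functions $\rho\mapsto\rho(R_{j,n})$ decrease to $0$ on the compact set $\cl H_0$. By Dini's theorem they converge uniformly, and $N_j<\infty$.

Now let $\xi\in\E\setminus H_0$. Since $W_\xi$ is the unit mass at $\xi$, condition (iii) implies $\xi\notin\cl H_0$. By \eqref{e:lim}, $D_k\to d(\xi,H_0)>0$ on $\xi$-almost every sequence. For each such sequence there is a $j$ with $D_k\ge1/j$ for all $k\ge j$. Then $R_{j,N_j}$ occurs, and the test rejects for all $n\ge N_j$. This proves (b).

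\smallskip\noindent{\em (ii) $\Rightarrow$ (i)} is trivial.

\smallskip\noindent{\em (i) $\Rightarrow$ (iii).}
Let $\phi^\alpha$ be consistent and put $r_n(\mu)=\mu(\phi^\alpha(X_{1..n})=1)$. By (a) and continuity, $r_n\le\alpha$ on $\cl H_0$. By (b), $r_n\to1$ on $\E\setminus H_0$. These two sets are therefore disjoint, so $H_0=\E\cap\cl H_0$ is Borel. For $\rho\in\cl H_0$, bounded convergence gives
$$
\alpha\ge r_n(\rho)\ge\int_{\E\setminus H_0}r_n\,dW_\rho\to W_\rho(\E\setminus H_0).
$$
As $\alpha$ is arbitrary, $W_\rho(H_0)=1$.
\end{proof}

The criterion is now proved. The remaining arguments concern the supplementary statements.

\begin{proof}[Proof of Proposition~\ref{p:conv}]
Consistency of $\psi_G^\alpha$ implies (i). Conversely, assume (i)--(iii). Property (a) holds by the choice of $\gamma_n$. The bound $\rho(\tau^\alpha(X_{1..n})=1)\le\alpha$ passes from $H_0$ to mixtures and their limits, so (ii) shows that $d(\xi,G)>0$ for every $\xi\in\E\setminus H_0$. In view of \eqref{e:lim}, it remains to prove that $\gamma_n\to0$.

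Put $c=\sum_iw_i|B_i|$, which is finite since $|B_i|\le i$, and
$$
f(X)=\inf_{\mu\in G}\sum_{i\ge1}w_i\big|\#(X,B_i)-|X|\mu(B_i)\big|.
$$
The numbers $\#(X,B)$ and $|X|\nu(X,B)$ differ by at most $|B|$. So do $\#(XY,B)$ and $\#(X,B)+\#(Y,B)$, where $XY$ is the concatenation. Hence
$$
\big|f(X)-|X|\hat d(X,G)\big|\le c,\qquad f(XY)\le f(X)+f(Y)+c.
$$
The second inequality uses convexity: given $\mu,\mu'\in G$ for $X$ and $Y$, take $(|X|\mu+|Y|\mu')/|XY|\in G$ for $XY$.

By stationarity, the positive continuous functions $a_n(\rho)=\mathbf E_\rho f(X_{1..n})+c$ satisfy $a_{m+n}\le a_m+a_n$. In particular, $2^{-k}a_{2^k}$ is non-increasing in $k$. On $\cl H_0$ we have $a_n(\rho)/n\le\mathbf E_\rho D_n+2c/n\to0$, by \eqref{e:null} and $D_n\le1$. Put $s_n=\sup_{\cl H_0}a_n$. Dini's theorem gives $2^{-k}s_{2^k}\to0$. Since $s_n$ is subadditive, Fekete's lemma gives $\lim s_n/n=\inf s_n/n=0$.

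Finally, $\mathbf E_\rho\hat d(X_{1..n},G)\le s_n/n$ for $\rho\in H_0$, and by linearity for $\rho\in G$. Markov's inequality yields $\gamma_n\le s_n/(n\alpha)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
Let $n\ge20$. Consider the words $0^a1^{n-a}$ and $1^a0^{n-a}$ with $n/8\le a\le3n/8$. There are at least $2(n/4-1)\ge2n/5$ of them. Under $\mu_{1/n}\in M$, each has probability
$$
\frac1{2n}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{2en}.
$$
In each of these words, the frequency of $B_1=0$ differs by at least $1/8$ from $0$, $1/2$ and $1$. These are the only values of $\rho(B_1)$ for $\rho\in M$. Since $w_1=1/2$,
$$
\mu_{1/n}\big(\hat d(X_{1..n},M)\ge1/16\big)\ge\frac1{5e}>0.05\ge\alpha.
$$
Thus $\gamma_n\ge1/16$ for all $n\ge20$.

The process $\mu_{1/2}$ is a sequence of fair coin tosses. Let $\xi$ be i.i.d.\ with $\xi(0)\in(1/2,1)$ so close to $1/2$ that $d(\xi,\mu_{1/2})<1/16$. Then $\xi\in\E\setminus M$. By \eqref{e:lim}, $\xi$-a.s.\ we have $\hat d(X_{1..n},M)<1/16\le\gamma_n$ for all large $n$, so the test accepts.
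\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:uni}]
Let $\tau^\alpha$ be the test for $H_0$. For $\rho\in\cl H_1$, the measure $W_\rho$ is carried by $H_1\subset\E\setminus H_0$. By Theorem~\ref{t:main}, $\rho(\tau^\alpha(X_{1..n})=0)$ decreases to $0$, and by Dini's theorem it does so uniformly on $\cl H_1$. Choose $n_2<n_3<\cdots$ so that, for $\alpha=1/m$, this probability is at most $1/m$ for all $n\ge n_m$ and $\rho\in\cl H_1$. Use $\tau^{1/m}$ when $n_m\le n<n_{m+1}$, and answer $0$ when $n<n_2$. For $n\ge n_m$, both error probabilities are at most $1/m$.
\end{proof}

\end{document}
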